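\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{assN}{Assumption (N)}
\newtheorem*{assL}{Assumption (L)}
\newcommand{\td}{\theta^{\dagger}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Honest Inference on Quadratic Variation under Arbitrary L\'evy Jumps and Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior that Wang, Figueroa-L\'opez and Kuffner obtain by ignoring the jumps of a noisy L\'evy process concentrates at the total quadratic variation. We ask whether it is honest for that quantity, that is, valid uniformly over all L\'evy measures. It is conservative for each fixed process, but it is not honest: its worst-case probability of missing by $z$ standard deviations is asymptotic to $2e^{-2}z^{-2}$. Our main result determines the order of the best possible performance. The shortest honest interval of level $1-\alpha$ has length of order $(\log(1/\alpha)/(\alpha n))^{1/4}$. An explicit nonlinear estimator attains this order. No quadratic estimator does, including the two-scale, kernel and pre-averaging estimators with any deterministic tuning. We also show that the autoconvolution of the smoothed returns gives intervals whose coverage tends to the nominal level uniformly.
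\end{abstract}

\textit{MSC 2020 subject classifications}: Primary 62M09; secondary 62F15, 62G15.

\textit{Keywords and phrases}: Bernstein--von Mises theorem, honest confidence intervals, L\'evy processes, microstructure noise, quadratic variation

\section{Introduction}

A basic model for high-frequency log-prices is a L\'evy process observed with error,
\begin{equation}\label{model}
Y_i=X_{i/n}+\varepsilon_i,\quad i=0,\dots,n,\qquad X_t=\mu t+\theta^{1/2}W_t+J_t .
\end{equation}
Here $W$ is a Brownian motion and $J$ is an independent pure-jump L\'evy process. The risk realized over the period is measured by the quadratic variation
\[
\td=\theta+[J],\qquad [J]=\sum_{t\le1}(\Delta J_t)^2 .
\]

Without jumps, the optimal rate of estimation is $n^{-1/4}$ \cite{GJ}. The standard tools are the two-scale \cite{ZMA}, kernel \cite{BHLS}, pre-averaging \cite{JLMPV} and quasi-likelihood \cite{Xiu} estimators. With jumps, separating $\theta$ from $[J]$ at the usual rate requires restrictions on the small jumps, even in the absence of noise \cite{JR}. The sum $\td$ is easier. A central limit theorem for its pre-averaging estimator holds for any jump activity \cite{JPV}. The quasi-likelihood estimator is treated in \cite{CP} for finite activity, and in \cite{DX} uniformly over the size of the noise. Spectral and bootstrap methods appear in \cite{BW} and \cite{Hou}. These limit theorems keep the law of the jumps fixed as $n$ grows, and their limits are mixed normal.

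On the Bayesian side, Wang, Figueroa-L\'opez and Kuffner \cite{WFK}, building on \cite{MOD}, delete $J$ from the likelihood on purpose. When $J$ has Blumenthal--Getoor index below one and sixteen moments, they find that the resulting posterior is asymptotically normal and concentrates at $\td$. They then shift it and adjust its temperature so that it targets $\theta$.

We ask what this posterior is worth as a statement about $\td$. Its appeal is that it needs no model for the jumps, so the natural standard is \emph{honesty}: coverage that holds uniformly over all L\'evy measures. Is the posterior honest? If it is not, how much can a temperature and a shift achieve? Our answers are as follows.
\begin{enumerate}
\item Uniformly over all L\'evy measures, the error of the posterior's center is close to an explicit infinitely divisible law (Theorem \ref{thm:bvm}). Credible intervals are conservative for each fixed process, but are not honest at any level above $91.7\%$. Repairing them by a constant temperature requires length of order $\alpha^{-1/2}n^{-1/4}$ (Theorem \ref{thm:temp}).
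\item The optimal length of an honest interval is of order
\[
\Big(\frac{\log(1/\alpha)}{\alpha n}\Big)^{1/4}.
\]
This is our main result (Theorem \ref{thm:main}). The factor $\sqrt{\log(1/\alpha)}$ suggested by the central limit theorems is therefore unattainable. Intervals centered at a quadratic estimator need length at least of order $\alpha^{-3/8}n^{-1/4}$ (Theorem \ref{thm:quad}).
\item The non-Gaussian error law can be estimated by pairing the smoothed returns with their time reversals. This gives uniformly exact asymptotic coverage, with no asymptotic loss of length at a fixed process (Theorem \ref{thm:refl}).
\end{enumerate}
We know of no earlier result on the optimal dependence on the confidence level in model \eqref{model}.

Several ideas are borrowed. Judging estimators by their worst-case deviations is familiar from heavy-tailed mean estimation \cite{Cat,DLLO}. Infinitely divisible limits for statistics of close pairs of points go back at least to \cite{JJ}. Cosines of pre-averaged returns are used in \cite{JT} to estimate the continuous part of the variation. Our time reversals are related in spirit to the orthogonal samples of \cite{SR}, which use frequency shifts of a stationary series.

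The setting is described in \S~\ref{sec:setup} and the misspecified posterior in \S~\ref{sec:mis}. Its uniform asymptotics are stated in \S~\ref{sec:bvm}, and the corrections in \S~\ref{sec:corr}. We conclude in \S~\ref{sec:concl}. The proofs are in the Appendix.

\section{Model setup}\label{sec:setup}

Fix $M\ge3$. The positive constants $c,C$ depend only on $M$ and may change from line to line. Throughout, $n\ge n_0(M)$.

\begin{assN}
The $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $X$, with unknown $\sigma\in[1/M,M]$.
\end{assN}

\begin{assL}
$X$ is an arbitrary L\'evy process. There is no condition on its drift, moments or jump activity, and $\theta=0$ is allowed.
\end{assL}

We restrict only the scale of the target. The worst-case probability of an event $A$ is
\[
\overline P_n(A)=\sup P\big(A\cap\{1/M\le\td\le M\}\big),
\]
where the supremum is over all models satisfying (N) and (L). Intervals $I_n$ are \emph{honest at level $1-\alpha$} if $\limsup_n\overline P_n(\td\notin I_n)\le\alpha$.

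To remove the drift we use the centered returns
\[
\xi_i=Y_i-Y_{i-1}-(Y_n-Y_0)/n,\qquad i=1,\dots,n.
\]
Vectors are indexed by $\mathbb Z_n$. We write $e_i$ for the basis vectors, $*$ for circular convolution, $S$ for the shift $Se_i=e_{i+1}$, and $\delta=e_n-n^{-1}\mathbf 1$.

Let $a_1,a_2,\dots$ be the jump sizes of $X$ on $[0,1]$. Given the sizes, the jump times are i.i.d.\ uniform. Compensators disappear on centering, so the centered increments of $X$ form the vector
\begin{equation}\label{rep}
\zeta=\sum_j a_jS^{U_j}\delta+\sqrt{\theta/n}\sum_{i=1}^nZ_iS^i\delta .
\end{equation}
Here the $U_j$ are uniform on $\mathbb Z_n$, the $Z_i$ are standard normal, all are independent, and the series converges in conditional $L^2$; compare \cite{Kal}. With $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$,
\begin{equation}\label{circ}
\xi=\xi^\circ+(\varepsilon_n-\varepsilon_0)S\delta,\qquad \xi^\circ=\zeta+(I-S)\varepsilon .
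\end{equation}

We call $p=(\theta,(a_j),\sigma)$ the \emph{profile} and write $P_p,E_p$ for the conditional law and expectation given $p$. Let $\mathcal P$ be the set of profiles with $\td,\sigma\in[1/M,M]$. For events determined by $(\xi,p)$ we have $\overline P_n(A)\le\sup_{p\in\mathcal P}P_p(A)$. All our upper bounds hold in this stronger conditional form.

\section{The misspecified model}\label{sec:mis}

\subsection{Likelihood and posterior}

Let $D$ be the $n\times n$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it, and let $\hat\sigma^2=|\xi|^2/(2n)$. The log likelihood of \cite{WFK}, applied to the centered returns, is
\[
l_n(\vartheta)=-\tfrac12\log\det\Sigma_\vartheta-\tfrac12\xi^\top\Sigma_\vartheta^{-1}\xi,\qquad
\Sigma_\vartheta=\frac{\vartheta}{n}I+\hat\sigma^2D .
\]
Their sine transform diagonalizes $D$. Let $\tilde\theta_n$ be any maximizer of $l_n$ on $\Theta=[1/(2M),2M]$. Given a prior with a continuous positive density $\pi$ on $\Theta$ and a constant temperature $\kappa>0$, the misspecified posterior is
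\[
\Pi_{n,\kappa}(d\vartheta)\propto e^{l_n(\vartheta)/\kappa}\pi(\vartheta)\,d\vartheta .
\]

\subsection{Why uniformity is difficult}

The following informal calculation explains our exponents. Suppose there is one jump of size $1$ and about $x^{-2}$ jumps of size $x=zn^{-1/4}$. An estimator that averages over $m$ observations merges the large jump with any small jump less than $m$ steps away. It then reports $(1+x)^2$ instead of $1+x^2$, an error of order $x$. This happens with probability about $m/(nx^2)$.

The likelihood $l_n$ uses $m\asymp\sqrt n$, which gives $z^{-2}$. A shorter window helps, but it measures the large jump with noise variance $1/m$. This forces $m\gtrsim x^{-2}\log z$ and leads to $z^{-4}\log z$. A quadratic estimator must also use its window where there is no jump. The squared noise then contributes variance $n/m^3$, which forces $m\gtrsim\sqrt n\,z^{-2/3}$ and leads to $z^{-8/3}$.

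\section{A uniform Bernstein--von Mises theorem}\label{sec:bvm}

Put $\gamma(y)=e^{\ii y}-1-\ii y$ and $K(x)=(1+|x|)e^{-|x|}$, and define
\[
N=\frac{\sqrt{n\td}}{\sigma},\qquad
s_n^2=\frac{8(\td)^2}{N}=\frac{8\sigma(\td)^{3/2}}{\sqrt n},\qquad
\varrho=\frac{[J]}{\td}.
\]
Let $F_{n,p}$ be the distribution function of the infinitely divisible law with characteristic exponent
\begin{equation}\label{Psi}
\Psi(t)=-\frac{t^2}{2}\Big(1-\frac58\varrho^2\Big)
+\frac1N\sum_{j<l}\int_{\mathbb R}\gamma\Big(\frac{2ta_ja_l}{s_n}K(x)\Big)dx .
\end{equation}
Since $\int K^2=5/2$, this law has mean zero and variance $1-\frac58\sum_ja_j^4/(\td)^2\le1$. Its Gaussian part has variance at least $3/8$, so its density is bounded by an absolute constant.

\begin{thm}\label{thm:bvm}
For every $\kappa>0$,
\[
\sup_{p\in\mathcal P}E_p\,TV\big(\Pi_{n,\kappa},\mathcal N(\tilde\theta_n,\kappa s_n^2)\big)\to0 .
\]
Moreover, for every $p\in\mathcal P$,
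\[
\sup_y\big|P_p\big((\tilde\theta_n-\td)/s_n\le y\big)-F_{n,p}(y)\big|\le Cn^{-1/64}.
\]
\end{thm}

The contribution of the pair $(j,l)$ to \eqref{Psi} has modulus at most $C\min(t^2a_j^2a_l^2,|ta_ja_l|N^{-1/2})$. Dominated convergence therefore gives the following.

\begin{cor}\label{cor:point}
For each fixed $p\in\mathcal P$, $(\tilde\theta_n-\td)/s_n$ converges in law under $P_p$ to $\mathcal N(0,1-\frac58\varrho^2)$.
\end{cor}

This agrees with the finite activity variance in \cite{CP}. It shows that the uncorrected posterior is asymptotically conservative for every fixed L\'evy process.

\section{Correcting for misspecification}\label{sec:corr}

\subsection{Correction by a temperature}

Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. By Theorem \ref{thm:bvm}, the equal-tailed credible interval of $\Pi_{n,\kappa}$ has the same coverage as $\tilde\theta_n\pm\sqrt\kappa\,z_{\alpha/2}s_n$, up to a uniform $o(1)$. Write $\underline{\mathcal R}(z)$ and $\overline{\mathcal R}(z)$ for the lower and upper limits, as $n\to\infty$, of $\overline P_n(|\tilde\theta_n-\td|>zs_n)$.

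\begin{thm}\label{thm:temp}
For every $z>\sqrt3$ we have $\underline{\mathcal R}(z)>P(|\mathcal N(0,1)|>z)$. Moreover,
\[
\lim_{z\to\infty}z^2\underline{\mathcal R}(z)=\lim_{z\to\infty}z^2\overline{\mathcal R}(z)=2e^{-2}.
\]
\end{thm}

In particular, the uncorrected $95\%$ interval is not honest. The infimum of the honest temperatures is asymptotic to $e^{-2}/(\alpha\log(1/\alpha))$ as $\alpha\to0$.

\subsection{Correction by a shift}

A data-dependent shift can move the center of the posterior to any estimator. We construct one that uses a long window for small returns and a short window for large ones.

Let $w(t)=\sqrt{3/2}\,(1-|t|)_+$, so that $\int w^2=1$. For an integer $m$, define $w_m$ on $\mathbb Z_n$ by $w_m(d)=w(d/m)-c_m$ for $|d|\le n/2$, where $c_m$ makes the entries sum to zero. For $z\ge2$ and a large constant $A_0=A_0(M)$, set
\[
m_1=\lceil\sqrt n\,\rceil,\qquad m_2=\lceil A_0\sqrt n\,z^{-2}\log z\rceil,\qquad u=n^{-1/8},\qquad \hat v_k=3\hat\sigma^2/m_k .
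\]
Split the function $y^2-v$ into the two parts
\[
\psi_v(y)=2u^2\big(1-e^{v/(2u^2)}\cos(y/u)\big),\qquad \chi_v(y)=y^2-v-\psi_v(y).
\]
Remove the end effect in \eqref{circ} by putting $\xi'=\xi-\{(w_{m_1}*\xi)_1/w_{m_1}(0)\}S\delta$, and define
\begin{equation}\label{est}
\hat\theta_{n,z}=\frac1{m_1}\sum_{i=1}^n\psi_{\hat v_1}\big((w_{m_1}*\xi')_i\big)
+\frac1{m_2}\sum_{i=1}^n\chi_{\hat v_2}\big((w_{m_2}*\xi')_i\big).
\end{equation}

The dependence on $z$ is removed by an intersection device, as in \cite{DLLO}. For $2\le2^j\le n^{1/40}$, let $\mathcal I_j$ be the closed interval $\hat\theta_{n,2^j}\pm2^jn^{-1/4}$. Take the smallest $j$ for which $\bigcap_{k\ge j}\mathcal I_k$ is nonempty, and let $\hat\theta_n$ be the midpoint of this intersection.

\begin{thm}\label{thm:main}
Let $2\le z\le n^{1/40}$. Then
\[
\sup_{p\in\mathcal P}P_p\big(|\hat\theta_n-\td|>zn^{-1/4}\big)\le C\,\frac{\log z}{z^4}.
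\]
Conversely, every estimator $T=T(Y_0,\dots,Y_n)$ satisfies
\[
\overline P_n\big(|T-\td|>zn^{-1/4}\big)\ge c\,\frac{\log z}{z^4}.
\]
\end{thm}

Hence, for $n^{-1/11}\le\alpha\le\alpha_0(M)$, the smallest possible maximal length of an interval with $\overline P_n(\td\notin I_n)\le\alpha$ is of order $(\log(1/\alpha)/(\alpha n))^{1/4}$. Shifting the posterior by $\hat\theta_n-\tilde\theta_n$ lowers the required temperature to the order $(\alpha\log(1/\alpha))^{-1/2}$. This is the square root of its former order, and no other shift does better.

The nonlinearity in \eqref{est} is essential.

\begin{thm}\label{thm:quad}
Let $2\le z\le n^{1/40}$. Let $T$ be a polynomial of degree at most two in the returns $Y_i-Y_{i-1}$, with deterministic coefficients that may depend on $n$ and $z$. Then
\[
\overline P_n\big(|T-\td|>zn^{-1/4}\big)\ge cz^{-8/3}.
\]
\end{thm}

\subsection{Correction by time reversal}

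The preceding intervals pay the worst-case price at every process. This can be avoided by estimating $F_{n,p}$. Define the smoothed returns and their autoconvolution by
\begin{equation}\label{eta}
\eta(\omega)=2\sqrt\omega\,(I+\omega^2D)^{-1}\xi,\qquad
\mathcal C_h(\omega)=\sum_{i\in\mathbb Z_n}\eta_i(\omega)\eta_{h-i}(\omega).
\end{equation}
Take $\hat\omega=\hat\sigma(n/\tilde\theta_n)^{1/2}$, the bandwidth selected by the likelihood. Let $\hat q_\beta$ be the empirical $\beta$-quantile of $\mathcal C_1(\hat\omega),\dots,\mathcal C_n(\hat\omega)$.

\begin{thm}\label{thm:refl}
Let $\hat F_n$ be the empirical distribution function of the numbers $\mathcal C_h(\hat\omega)/s_n$. Then $E_p\|\hat F_n-F_{n,p}\|_\infty\le Cn^{-1/64}$ for all $p\in\mathcal P$. For every $\alpha\in(0,1)$,
\[
\sup_{p\in\mathcal P}\Big|P_p\big(\tilde\theta_n-\hat q_{1-\alpha/2}\le\td\le\tilde\theta_n-\hat q_{\alpha/2}\big)-(1-\alpha)\Big|\to0 .
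\]
\end{thm}

At a fixed profile, this interval is asymptotically equivalent to the normal interval of Corollary \ref{cor:point} with $\varrho$ known. It requires no jump threshold.

\section{Conclusion}\label{sec:concl}

Ignoring the jumps never understates the asymptotic variance of the likelihood estimator of $\td$. It does understate the tails, because two jumps can fall close together. Part of this effect is due to the quadratic form of the likelihood and can be removed by a nonlinear shift. The remaining part, of order $z^{-4}\log z$, affects every procedure.

We have not identified the sharp constant in Theorem \ref{thm:main}, and we have not optimized the exponents $1/40$ and $1/64$. The proofs use constant volatility and Gaussian noise. Extensions beyond these assumptions, and the finite-sample behavior of the procedures, remain to be studied.

\appendix

\section{Quadratic forms in the jump times}

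We write $\av$ for the average over $\mathbb Z_n$. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. Note that $\operatorname{Re}\gamma\le0$, $|\gamma(y)|\le\min(y^2/2,2|y|)$ and $|\gamma'(y)|\le\min(|y|,2)$.

If the entries of $g\in\mathbb R^n$ sum to zero, the central limit theorem gives, for fixed $n$,
\begin{equation}\label{clt}
q^{-1/2}\sum_{j\le q}S^{U_j}g\ \Rightarrow\ n^{-1/2}\sum_{i=1}^nZ_iS^ig\qquad(q\to\infty).
\end{equation}
This lets us treat Gaussian terms as limits of many small jumps. The next lemma says that the contributions of different pairs of jumps are nearly independent, whatever the sizes.

\begin{lem}\label{lem:pairs}
Let $b_j$ be finitely many real numbers with $\sum b_j^2\le1$. Let $N,B\ge1$ and $\varsigma\in\{-1,1\}$. Suppose that $f_{jl}:\mathbb Z_n\to\mathbb R$ satisfy $\av f_{jl}=0$, $|f_{jl}|\le B$ and $\av|f_{jl}|\le B/N$. Put $y_{jl}=\sqrt N b_jb_lf_{jl}$. Then
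\[
\Big|E\exp\Big(\ii\sum_{j<l}y_{jl}(U_j+\varsigma U_l)\Big)-\exp\Big(\sum_{j<l}\av\gamma(y_{jl})\Big)\Big|\le4B^2N^{-1/4}.
\]
\end{lem}

\begin{proof}
Relabel so that $|b_j|$ is nondecreasing; this preserves the hypotheses. Put $H_l(v)=\sum_{j<l}y_{jl}(U_j+\varsigma v)$ and
\[
\Phi_l=E\big[e^{\ii H_l(U_l)}\mid U_1,\dots,U_{l-1}\big]=1+\av_v\gamma(H_l(v)).
\]
By successive conditioning, the expectation in the lemma differs from $\prod_lE\Phi_l$ by at most $\sum_lE|\Phi_l-E\Phi_l|$.

Let $H_l^j$ and $\Phi_l^j$ be defined with the $j$th summand omitted, and put $\beta=\sqrt N B|b_jb_l|$. We have $|y_{jl}|\le\beta$ and $\av|y_{jl}|\le\beta/N$. The bound on $\gamma'$ and the Cauchy--Schwarz inequality give
\[
|\Phi_l-\Phi_l^j|^2\le\frac\beta N\av_v\Big[|y_{jl}(U_j+\varsigma v)|\min\big(4,\,2H_l^j(v)^2+2\beta^2\big)\Big].
\]
Here $H_l^j$ is independent of $U_j$, $EH_l^j(v)^2\le B^2b_l^2$, and $\beta^2\le NB^2b_l^4$. By the Efron--Stein inequality and the bound $\min(4,s+t)\le s+2\sqrt t$,
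\[
\Var\Phi_l\le\frac{B^2b_l^2}{N}\min\big(4,\,2B^2b_l^2+2NB^2b_l^4\big)\le5B^4b_l^4N^{-1/2}.
\]
Hence $\sum_lE|\Phi_l-E\Phi_l|\le\sqrt5B^2N^{-1/4}$.

Finally, $E\Phi_l=\prod_{j<l}(1+\rho_{jl})$ with $\rho_{jl}=\av\gamma(y_{jl})$. Both $1+\rho_{jl}$ and $e^{\rho_{jl}}$ lie in the unit disc, and they differ by at most $|\rho_{jl}|^2/2\le2B^2b_j^2b_l^2/N$. These errors sum to at most $B^2/N$.
\end{proof}

\section{Proofs of Theorems \ref{thm:bvm} and \ref{thm:refl}}

We work under $P_p$, and all bounds are uniform in $p\in\mathcal P$. Put $\omega_0=\sigma(n/\td)^{1/2}=n/N$. The bandwidth $\omega$ ranges over $\Omega_n=[(2M)^{-2}\sqrt n,(2M)^2\sqrt n]$.

\subsection{Reduction to a circular model}

Let $D^\circ=2I-S-S^{-1}$, $G=(I+\omega^2D)^{-1}$, $G_\circ=(I+\omega^2D^\circ)^{-1}$ and $\eta^\circ=2\sqrt\omega\,G_\circ\xi^\circ$. The eigenvalues of $G$ and $G_\circ$ are values of $(1+2\omega^2(1-\cos x))^{-1}$ on uniform grids. Comparison with integrals gives
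\[
\tr G=\frac n{2\omega}+O(1),\qquad \tr G_\circ=\frac n{2\omega}+O(1),\qquad \tr G_\circ^2=\frac n{4\omega}+O(1).
\]
With $P_0=I-\mathbf 1\mathbf 1^\top/n$, the covariance of $\eta^\circ$ is $\Gamma=4\omega G_\circ^2(\td P_0/n+\sigma^2D^\circ)$. Using $\omega^2D^\circ G_\circ=I-G_\circ$, we obtain
\begin{equation}\label{Gam}
\|\Gamma\|\le Cn^{-1/2},\qquad \tr\Gamma=\td+\frac{n\sigma^2}{\omega^2}+O(n^{-1/2}),\qquad \|\Gamma\|_F^2\le Cn^{-1/2}.
\end{equation}
At $\omega=\omega_0$ we have $\Gamma=4\td G_\circ P_0/N$, and hence
\begin{equation}\label{Gam0}
2\|\Gamma\|_F^2=s_n^2\big(1+O(1/N)\big).
\end{equation}

The covariance of $\eta$ also has norm $O(n^{-1/2})$. Indeed, $\xi$ is the sum of $\zeta$, a vector with covariance $\sigma^2D$, and $-(\varepsilon_n-\varepsilon_0)\mathbf 1/n$. The first and last have covariances of norm $O(1/n)$, and $\|G^2D\|\le\omega^{-2}$.

Let $Q(\omega)=|\eta|^2-E|\eta|^2$. Let $Q^\circ$ and $\mathcal C_h^\circ$ be the versions of $Q$ and $\mathcal C_h$ built from $\eta^\circ(\omega_0)$.

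\begin{lem}\label{lem:red}
We have $E|Q^\circ|+\av_hE|\mathcal C_h^\circ|\le Cn^{-1/4}$. For any $\ell>0$, with suprema over $\omega\in\Omega_n$ such that $|\log(\omega/\omega_0)|\le\ell$,
\[
E\sup|Q(\omega)-Q^\circ|+\av_hE\sup|\mathcal C_h(\omega)-\mathcal C_h^\circ|\le C(\ell n^{-1/4}+n^{-1/2}).
\]
Also, $E|\eta|^2=\tr\Gamma+O(n^{-1/2})$.
\end{lem}

\begin{proof}
Let $R$ be the identity or one of the reflections $(R_hv)_i=v_{h-i}$. For $k=0,1$ put $T_k(R)=\langle G^k\eta,R\eta\rangle$, and let $T_k^\circ(R)$ be its circular version.

The matrix $G-G_\circ$ has rank at most two. By \eqref{circ}, $G^k\eta-G_\circ^k\eta^\circ$ therefore lies in a deterministic subspace of dimension at most five. Suppose two centered vectors have covariances of norm at most $\lambda$, and one of them lies in such a subspace. Projecting the other onto it shows that their inner product has $L^1$ norm at most $5\lambda$. Thus
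\begin{equation}\label{lowrank}
E|T_k(R)-T_k^\circ(R)|\le Cn^{-1/2}.
\end{equation}
This includes the last assertion of the lemma.

With $g=2\sqrt\omega\,G_\circ\delta$, the vector $\eta^\circ$ is the sum of the independent centered vectors $a_jS^{U_j}g$ and an independent Gaussian vector. Expand $T_k^\circ(I)$ accordingly. The diagonal term of each jump is constant, and the remaining terms are uncorrelated. It follows that $\Var T_k^\circ(I)\le2\|\Gamma\|_F^2$.

Let $\hat\eta_r$ be the unitary Fourier coefficients of $\eta^\circ$. Each is a sum of independent centered terms that are Gaussian or have constant modulus, so $E|\hat\eta_r|^4\le3(E|\hat\eta_r|^2)^2$. The numbers $E|\hat\eta_r|^2$ are the eigenvalues of $\Gamma$. Parseval's identity gives
\[
\av_hE\,T_k^\circ(R_h)^2\le\sum_rE|\hat\eta_r|^4\le3\|\Gamma\|_F^2 .
\]
With \eqref{Gam}, these bounds prove the first assertion. With \eqref{lowrank}, they also give
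\[
E|T_k(I)-ET_k(I)|+\av_hE|T_k(R_h)|\le Cn^{-1/4}.
\]
Since $\omega\partial_\omega\eta=(2G-\frac32I)\eta$, we have $\omega\partial_\omega T_0(R)=4T_1(R)-3T_0(R)$. Integrating in $\log\omega$ and using \eqref{lowrank} at $\omega_0$ completes the proof.
\end{proof}

\subsection{Characteristic functions}

\begin{lem}\label{lem:cf}
For all real $t$,
\[
\big|Ee^{\ii tQ^\circ/s_n}-e^{\Psi(t)}\big|+E\big|\av_he^{\ii t\mathcal C_h^\circ/s_n}-e^{\Psi(t)}\big|^2\le C(1+t^2)N^{-1/4}.
\]
\end{lem}

\begin{proof}
Take $\omega=\omega_0$, and let $\tau\in(0,1)$ solve $\tau+\tau^{-1}=2+\omega^{-2}$. Then $-\log\tau=\omega^{-1}+O(\omega^{-3})$. The convolution kernels of $G_\circ$ and $G_\circ^2$ are the periodizations of
\[
\frac{\tau^{|d|}}{\sqrt{1+4\omega^2}}\qquad\text{and}\qquad
\frac{\tau^{|d|}}{1+4\omega^2}\Big(|d|+\frac{1+\tau^2}{1-\tau^2}\Big),\qquad d\in\mathbb Z .
\]
Hence $g=2\sqrt\omega\,G_\circ\delta$ and $g'=\omega(g-Sg)$ have zero sum, supremum norm $O(\omega^{-1/2})$ and $\ell^1$ norm $O(\omega^{1/2})$. Any convolution or cross-correlation $f$ of two of them satisfies
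\begin{equation}\label{fb}
\av f=0,\qquad |f|\le C,\qquad \av|f|\le C/N .
\end{equation}
Also, $g$ is even, and $r=g*g$ satisfies $r(d)=K(d/\omega)+O(n^{-1/2})$ for $|d|\le n/2$. Let $r_n$ be the step function equal to $r(d)$ on $[d/\omega,(d+1)/\omega)$ for $-n/2<d\le n/2$, and zero elsewhere. Then
\begin{equation}\label{rK}
\|r_n-K\|_{L^2}\le CN^{-1/2}.
\end{equation}

The noise part of $\eta^\circ$ has the law of $(\td/n)^{1/2}\sum_iZ_iS^ig'$. By \eqref{rep} and \eqref{clt}, $\eta^\circ$ is the limit in law, as $q\to\infty$, of finite sums $\sum_jb_jS^{U_j}g_j$ whose covariances converge to $\Gamma$. The pairs $(b_j,g_j)$ consist of $(a_j,g)$ for $j\le q$, of $q$ copies of $(\sqrt{\theta/q},g)$, and of $q$ copies of $(\sqrt{\td/q},g')$. We call the last $2q$ pairs auxiliary. Note that $\sum b_j^2\le2M$. For such a finite sum,
\begin{align*}
Q^\circ&=2\sum_{j<l}b_jb_l\langle S^{U_j-U_l}g_j,g_l\rangle,\\
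\mathcal C_h^\circ&=2\sum_{j<l}b_jb_l(g_j*g_l)(h-U_j-U_l)+\sum_jb_j^2(g_j*g_j)(h-2U_j).
\end{align*}
By \eqref{fb}, the absolute value of the last sum has average $O(1/N)$ over $h$. Dropping it changes the characteristic functions below by $O(|t|N^{-1/2})$.

After rescaling the $b_j$, Lemma \ref{lem:pairs} applies with $B=C(1+|t|)$ to $tQ^\circ/s_n$, to $t\mathcal C_h^\circ/s_n$ and to $t(\mathcal C_h^\circ-\mathcal C_{h'}^\circ)/s_n$. Call the first two exponents $\Psi_q$ and $\Psi_q'$. The second does not depend on $h$. For the third we use
\[
\gamma(y-y')=\gamma(y)+\overline{\gamma(y')}+(e^{\ii y}-1)(e^{-\ii y'}-1).
\]
The last term is at most $|yy'|$ in modulus. By \eqref{fb}, the third exponent therefore differs from $\Psi_q'+\overline{\Psi_q'}$ by an amount whose modulus has average $O(t^2/N)$ over $(h,h')$. All these exponents have nonpositive real part. Expanding the square now proves the lemma for finite sums, with $\Psi_q$ and $\Psi_q'$ in place of $\Psi$.

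Let $q\to\infty$. Since $g$ is even, a pair of true jumps contributes $\av\gamma(2ta_ja_lr/s_n)$ to both exponents. For pairs with an auxiliary member, the arguments of $\gamma$ tend to zero uniformly, so only their second moments matter. These agree in the two exponents, because a convolution and the corresponding cross-correlation have the same $\ell^2$ norm. Moreover, $\sum_{j,l}b_j^2b_l^2\av(g_j*g_l)^2$ is the squared Frobenius norm of the covariance. Both exponents therefore converge to
\[
-\frac{t^2}{s_n^2}\big(\|\Gamma\|_F^2-[J]^2\av r^2\big)+\frac1N\sum_{j<l}\int\gamma\Big(\frac{2ta_ja_l}{s_n}r_n(x)\Big)dx .
\]
By \eqref{Gam0}, \eqref{rK} and $|\gamma(y)-\gamma(y')|\le|y-y'|(|y|+|y'|)$, this equals $\Psi(t)+O(t^2N^{-1/2})$. The expectations in the lemma pass to the limit by weak convergence.
\end{proof}

\subsection{The posterior and its center}

Let $\omega(\vartheta)=\hat\sigma(n/\vartheta)^{1/2}$. With $G$ and $\eta$ evaluated at this bandwidth, $\Sigma_\vartheta^{-1}=nG/\vartheta$, and so
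\[
l_n'(\vartheta)=\frac{\sqrt n}{8\hat\sigma\vartheta^{3/2}}\,\Delta(\vartheta),\qquad
\Delta(\vartheta)=|\eta|^2-\frac{4\omega\vartheta}{n}\tr G .
\]

The vector $\xi$ differs from $(\varepsilon_i-\varepsilon_{i-1})_{i\le n}$ by a vector whose norm is bounded in $L^2$. Hence
\begin{equation}\label{sig}
E|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}.
\end{equation}
By \eqref{sig} and Lemma \ref{lem:red}, the event
\[
\mathcal E=\Big\{|\hat\sigma^2-\sigma^2|\le n^{-3/8},\ \sup_{\Omega_n}|Q|\le n^{-1/8}\Big\}
\]
has probability $1-O(n^{-1/8})$. On $\mathcal E$, the trace formulas give, uniformly on $\Theta$,
\begin{equation}\label{score}
\Delta(\vartheta)=\td-\vartheta+Q(\omega(\vartheta))+O(n^{-3/8}).
\end{equation}
Thus $\tilde\theta_n$ is an interior zero of $\Delta$, and $|\tilde\theta_n-\td|\le2n^{-1/8}$. Lemma \ref{lem:red} with $\ell=Cn^{-1/8}$ then yields
\begin{equation}\label{lin}
E\big[|\tilde\theta_n-\td-Q^\circ|+\av_h|\mathcal C_h(\hat\omega)-\mathcal C_h^\circ|\,;\ \mathcal E\big]\le Cn^{-3/8}.
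\end{equation}

The same lemma shows that $\Delta(\vartheta)=\tilde\theta_n-\vartheta+O_P(n^{-3/8})$ uniformly for $|\vartheta-\td|\le10n^{-1/8}$. Outside this range, \eqref{score} gives $\Delta(\vartheta)/(\tilde\theta_n-\vartheta)\ge1/2$ on $\mathcal E$. Integrating the score, we find that $l_n(\tilde\theta_n+s_ny)-l_n(\tilde\theta_n)$ equals $-y^2/2+o_P(1)$ uniformly on bounded sets of $y$. It is also at most $-cy^2+o_P(1)$, uniformly over its domain. Since $\pi$ is continuous and positive on $\Theta$, dominated convergence proves the first assertion of Theorem \ref{thm:bvm}.

By Lemma \ref{lem:cf} and the first moment bounds in Lemma \ref{lem:red},
\[
E\big|\av_he^{\ii t\mathcal C_h^\circ/s_n}-e^{\Psi(t)}\big|\le C\min\big(|t|,(1+|t|)N^{-1/8}\big)\le C\sqrt{|t|(1+|t|)}\,N^{-1/16}.
\]
The same bound holds for the characteristic function of $Q^\circ/s_n$. Apply Esseen's smoothing inequality on $|t|\le N^{1/32}$. Since $F_{n,p}$ has a bounded density, both Kolmogorov distances to $F_{n,p}$ are $O(n^{-1/64})$, the empirical one in mean. By \eqref{lin}, Markov's inequality and the density bound, passing to $\tilde\theta_n-\td$ and $\mathcal C_h(\hat\omega)$ adds $O(n^{-1/16})$. This proves Theorem \ref{thm:bvm} and the first assertion of Theorem \ref{thm:refl}.

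Finally, $F_{n,p}$ is continuous and strictly increasing, and
\[
|F_{n,p}(\hat q_\beta/s_n)-\beta|\le\|\hat F_n-F_{n,p}\|_\infty .
\]
The law of $F_{n,p}((\tilde\theta_n-\td)/s_n)$ is within Kolmogorov distance $Cn^{-1/64}$ of the uniform law. The coverage statement follows. \qed

\section{Proof of Theorem \ref{thm:temp}}

Let $(L_t)$ be a centered L\'evy process with $\Var L_1\le1$, L\'evy measure $\nu$ and generator $\mathcal A$. For $f\in C_b^3$, the function $\mathcal Af$ is Lipschitz with constant $\|f'''\|_\infty/2$. If $f$ vanishes near zero, Dynkin's formula gives $|Ef(L_1)-\int f\,d\nu|\le\|f'''\|_\infty/2$. Taking smooth approximations of $\mathbf 1_{\{|x|>z\}}$, we get, for $0<\epsilon<1$,
\begin{equation}\label{tail}
\nu(|x|>(1+\epsilon)z)-C_\epsilon z^{-3}\le P(|L_1|>z)\le\nu(|x|>(1-\epsilon)z)+C_\epsilon z^{-3}.
\end{equation}

For the law \eqref{Psi}, put $c_{jl}=2|a_ja_l|/s_n$. Then $N^{-1}\sum_{j<l}c_{jl}^2\le1/4$. The function $2xK(x)^2$ has maximum $8e^{-2}$, attained at $x=1$. Therefore
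\[
\nu(|x|>y)=\frac1N\sum_{j<l}\operatorname{Leb}\{K>y/c_{jl}\}\le\frac1N\sum_{j<l}\frac{8e^{-2}c_{jl}^2}{y^2}\le\frac{2e^{-2}}{y^2}.
\]
With \eqref{tail} and Theorem \ref{thm:bvm}, this gives $\limsup_{z\to\infty}z^2\overline{\mathcal R}(z)\le2e^{-2}$.

For the lower bounds, fix $b>0$ and take $\sigma=1$. Let $X$ be compound Poisson with rate $\lambda_n=n^{1/4}/(\sqrt2\,b)$ and equally likely jumps $\pm\lambda_n^{-1/2}$. In probability, $\td\to1$, $c_{jl}\to b$, the number of pairs divided by $N$ tends to $1/(4b^2)$, and the proportion of positive products $a_ja_l$ tends to $1/2$. By Theorem \ref{thm:bvm}, the standardized error converges to the law $L^b$ with exponent
\[
-\frac{3t^2}{16}+\frac1{4b^2}\int\big(\cos(btK(x))-1\big)dx .
\]
Hence $\underline{\mathcal R}(z)\ge P(|L^b|>z)$ for every $b$. For $b=y/K(1)$, its L\'evy measure gives mass $2e^{-2}y^{-2}$ to $\{|x|>y\}$. Taking $y=(1+\epsilon)z$ in \eqref{tail} proves the matching lower limit.

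As $b\to0$, the exponent equals $-t^2/2+k_4t^4/24+O(b^4t^6)$, where $k_4=\frac14b^2\int K^4$. It is also at most $-3t^2/16$. Fourier inversion gives
\[
P(|L^b|>z)=P(|\mathcal N(0,1)|>z)+\frac{k_4}{12}(z^3-3z)\frac{e^{-z^2/2}}{\sqrt{2\pi}}+O(b^4).
\]
For $z>\sqrt3$ and small $b$, this exceeds the Gaussian tail. \qed

\section{Proof of Theorem \ref{thm:main}}

\subsection{The noiseless statistics}

Fix $p\in\mathcal P$ and let $m\in\{m_1,m_2\}$. Then
\[
c\sqrt n\,z^{-2}\le m\le C\sqrt n,\qquad c_m\le Cm/n,\qquad \|w_m\|_1\le Cm .
\]
Put $\bar\zeta=w_m*\zeta$ and $V_m(f)=m^{-1}\sum_if(\bar\zeta_i)$.

\begin{lem}\label{lem:signal}
If $|f''|\le4$, then $\Var V_m(f)\le Cm/n$. Moreover,
\begin{gather*}
E|V_{m_1}(\psi_0)-EV_{m_1}(\psi_0)|^4\le C/n,\\
|EV_{m_1}(\psi_0)+EV_{m_2}(\chi_0)-\td|\le Cn^{-1/4}.
\end{gather*}
\end{lem}

\begin{proof}
It suffices to treat $\theta=0$ and finitely many jumps with $\sum a_j^2\le M$. Indeed, by \eqref{clt} the general $\zeta$ is a limit in law of such vectors. The variance bound makes the means converge, and Fatou's lemma preserves the moment bounds.

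Let $\bar\zeta^l=\sum_{j\le l}a_jS^{U_j}w_m$. The function $f_l(y)=Ef(y+\bar\zeta_i-\bar\zeta^l_i)$ does not depend on $i$, and
\[
E[V_m(f)\mid U_1,\dots,U_l]=\frac1m\sum_if_l(\bar\zeta_i^l).
\]
Let $d_l$ be the differences of this martingale, and put $y=a_lS^{U_l}w_m$. The sum $\sum_if_l(y_i)$ does not depend on $U_l$. So $d_l$ is obtained by conditionally centering
\[
\frac1m\sum_i\big[f_l(\bar\zeta_i^{l-1}+y_i)-f_l(\bar\zeta_i^{l-1})-f_l(y_i)+f_l(0)\big].
\]
The modulus of this expression is at most $4m^{-1}\sum_i|\bar\zeta_i^{l-1}y_i|$. Young's convolution inequality gives
\begin{equation}\label{cv}
E[d_l^2\mid U_1,\dots,U_{l-1}]\le Ca_l^2\,\frac mn\cdot\frac{|\bar\zeta^{l-1}|^2}{m}.
\end{equation}
Since $E|\bar\zeta^{l-1}|^2\le Cm$, the variance bound follows.

Applied to $f(y)=y^2$, the variance bound shows that $|\bar\zeta^{l-1}|^2/m$ is bounded in $L^2$. By \eqref{cv}, the sum of the conditional variances has $L^2$ norm at most $Cm/n$. For $f=\psi_0$ we also have $|d_l|\le Cu^2$. This is because $0\le\psi_0\le4u^2$ and changing $U_l$ affects at most $4m$ coordinates of $\bar\zeta$. Rosenthal's inequality \cite[Theorem 2.12]{HH} states that
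\[
E\Big|\sum_ld_l\Big|^4\le CE\Big(\sum_lE[d_l^2\mid U_1,\dots,U_{l-1}]\Big)^2+C\sum_lEd_l^4 .
\]
For $m=m_1$ the right side is at most $C(m/n)^2+Cu^4m/n\le C/n$.

It remains to compute the mean. We have $Ee^{\ii\bar\zeta_i/u}=\prod_j(1+\rho_j)$ with $\rho_j=\av\gamma(a_jw_m/u)$. Here $|1+\rho_j|\le1$ and $\sum|\rho_j|\le Cm/(nu^2)$. The product differs from $1+\sum\rho_j$ by at most $(\sum|\rho_j|)^2$. Therefore
\[
EV_m(f)=\sum_j\frac1m\sum_df(a_jw_m(d))+O\Big(\frac m{nu^2}\Big)
\]
for $f=\psi_0$. For $f(y)=y^2$ the same formula holds without error. Both functions satisfy $|f'(y)|\le2|y|$. Removing $c_m$ and comparing with an integral thus gives
\[
\frac1m\sum_df(aw_m(d))=\int f(aw(t))\,dt+O\big(a^2(m/n+1/m)\big).
\]
The integral does not depend on $m$. Since $\psi_0(y)+\chi_0(y)=y^2$ and $\int w^2=1$, the main terms add up to $\sum a_j^2$. The errors are $O(n^{-1/4}+z^2n^{-1/2})=O(n^{-1/4})$.
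\end{proof}

\subsection{The upper bound}

Call an error term \emph{admissible} if its modulus exceeds $zn^{-1/4}/20$ with probability at most $Cz^{-4}\log z$. We write $\hat\theta_{n,z}-\td$ as a sum of fewer than twenty admissible terms. We repeatedly use $z^{10}\le n^{1/4}$.

\emph{Plug-in and end effects.}
Let $v=3\sigma^2/m$. On the event $\{\hat\sigma\le2M\}$, both $v$ and its estimate are $O(u^2)$. In this range $|\partial_v\psi_v|+|\partial_v\chi_v|\le C$. So replacing each $\hat v_k$ by its true value costs at most
\[
Cnm^{-2}|\hat\sigma^2-\sigma^2|\le Cz^4|\hat\sigma^2-\sigma^2| .
\]
This is admissible by \eqref{sig} and Markov's inequality.

By \eqref{circ}, $\xi'=\xi^\circ-\beta S\delta$, where $\beta=(w_{m_1}*\xi^\circ)_1/w_{m_1}(0)$ and $E\beta^2\le Cn^{-1/2}$. The vector $\bar\xi=w_m*\xi^\circ$ satisfies
\begin{equation}\label{second}
E\bar\xi_i^2\le C(m/n+1/m)\le Cz^2n^{-1/2}.
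\end{equation}
Since $|\psi_v'(y)|+|\chi_v'(y)|\le C|y|$, replacing $\xi'$ by $\xi^\circ$ costs at most
\[
Cm^{-1}\sum_i|\beta w_m(i-1)|\,(|\bar\xi_i|+|\beta|).
\]
This has mean $O(zn^{-1/2})$ and is admissible.

\emph{Conditional means.}
We are left with $m^{-1}\sum_if_v(\bar\xi_i)$ for $(m,f)=(m_1,\psi)$ and $(m_2,\chi)$. Write $\bar\xi=\bar\zeta+L\varepsilon$, where $L$ is convolution with $w_m-Sw_m$. Then $\|L\|^2\le6$, and each $(L\varepsilon)_i$ is $\mathcal N(0,v)$. By construction, $Ef_v(y+(L\varepsilon)_i)=f_0(y)$. Hence the conditional mean given $\zeta$ is $V_m(f_0)$.

By Lemma \ref{lem:signal}, $V_{m_1}(\psi_0)+V_{m_2}(\chi_0)-\td$ is a sum of three admissible terms. The bias is below the threshold unless $z$ is bounded, in which case the claim is trivial. The fluctuation of $V_{m_1}(\psi_0)$ has tail at most $Cz^{-4}$. That of $V_{m_2}(\chi_0)$ has tail at most $Cm_2/(z^2\sqrt n)\le Cz^{-4}\log z$.

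\emph{Terms linear in the noise.}
Given $\zeta$, expand each statistic in Hermite polynomials of $\varepsilon$. The linear term is $m^{-1}\sum_if_0'(\bar\zeta_i)(L\varepsilon)_i$. Since $|f_0'(y)|\le4|y|$, it is Gaussian with variance at most $96\sigma^2|\bar\zeta|^2/m^2$. By Lemma \ref{lem:signal}, $|\bar\zeta|^2/m\le2M$ except with probability $O(n^{-1/2})$. The variance is then at most $192M^3/m$, a bound whose constant does not involve $A_0$. For $m=m_1$ the tail is at most $2e^{-cz^2}$. For $m=m_2$ it is at most $2z^{-4}$ once $A_0$ is large enough.

\emph{Higher Hermite terms.}
The terms of degree at least two have total variance at most $\sigma^4/2$ times the expected squared Frobenius norm of the Hessian in $\varepsilon$. The Hessian is $m^{-1}L^\top\operatorname{diag}(f_v''(\bar\xi_i))L$. Since $\sum_j(LL^\top)_{ij}^2\le18/m$, its squared norm is
\[
\frac1{m^2}\sum_{i,j}f_v''(\bar\xi_i)f_v''(\bar\xi_j)(LL^\top)_{ij}^2\le\frac{18}{m^3}\sum_if_v''(\bar\xi_i)^2 .
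\]
Now $|\chi_v''(y)|\le C\min(1,(y^2+v)/u^2)$, so \eqref{second} gives $E\chi_v''(\bar\xi_i)^2\le Cz^2n^{-1/4}$. For $f=\chi$ and either window, the higher terms thus have second moment at most $Cz^8n^{-3/4}$. Their tail is at most $Cz^6n^{-1/4}\le Cz^{-4}$.

Since $\psi_v(y)=y^2-v-\chi_v(y)$, the only remaining term is $m_1^{-1}(|L\varepsilon|^2-nv)$. It is a centered Gaussian quadratic form with variance $O(n/m_1^3)=O(n^{-1/2})$. Its fourth moment is therefore $O(1/n)$, and it is admissible.

We have proved that $P_p(|\hat\theta_{n,z}-\td|>zn^{-1/4})\le Cz^{-4}\log z$. If $\td\in\mathcal I_k$ for all $k\ge j$, then $\hat\theta_n\in\mathcal I_j$. Consequently,
\[
P_p\big(|\hat\theta_n-\td|>2^{j+1}n^{-1/4}\big)\le C\sum_{k\ge j}k2^{-4k}\le Cj2^{-4j}.
\]
For $z\ge4$, choose $j$ with $2^{j+1}\le z<2^{j+2}$. For $z<4$ the bound is trivial.

\subsection{The lower bound}

Take $\sigma=1$, and put
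\[
x=2zn^{-1/4},\qquad m=\lfloor x^{-2}\log z\rfloor,\qquad \lambda=\frac m{nx^2}.
\]
Then $(\log z)/(32z^4)\le\lambda\le1/z$. Let $X$ be compound Poisson with jumps of sizes $1$, $1+x$ and $x$, at rates $1$, $1$ and $x^{-2}$. Call the first two sizes large.

Consider the event that there is exactly one large jump, at a time $t\le1/2$, and that at most $\frac32x^{-2}$ small jumps fall outside $(t,t+m/n]$. By Markov's inequality, it has probability at least $e^{-2}/3$. Condition on this event, on $t$, and on the small jumps outside the window. Two of the remaining possibilities are:
\begin{itemize}
\item[(A)] the large jump equals $1+x$ and the window contains no jump;
\item[(B)] the large jump equals $1$ and the window contains exactly one small jump, at a uniformly distributed time $t'$.
\end{itemize}
Their conditional probabilities are $e^{-\lambda}/2$ and $\lambda e^{-\lambda}/2$. The two values of $\td$ lie in $[1,3]$ and differ by $2x$. No value of $T$ is within $zn^{-1/4}$ of both.

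Fix $t'$, and let $p_A$ and $p_B$ be the densities of the observations. They are Gaussian with identity covariance, and their means differ by $x$ in at most $m$ coordinates. Under $p_B$, the variable $\log(p_B/p_A)$ has median at most $mx^2/2\le\log(1/\lambda)$. So $\lambda p_B\le p_A$ with $p_B$-probability at least $1/2$. The probabilities $\alpha_A,\alpha_B$ that $|T-\td|>zn^{-1/4}$ therefore satisfy
\[
\alpha_A+\lambda\alpha_B\ge\int\min(p_A,\lambda p_B)\ge\lambda/2 .
\]
Averaging over $t'$ and the conditioning variables gives
\[
\overline P_n\big(|T-\td|>zn^{-1/4}\big)\ge\frac{e^{-2}}3\cdot\frac{e^{-\lambda}}2\cdot\frac\lambda2\ge c\,\frac{\log z}{z^4}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:quad}}

Let $A$ be the symmetric matrix of the quadratic part of $T$, and let $\alpha$ be the probability in the theorem. We may assume that $\alpha$ is below a small absolute constant. Take $\sigma=1$ throughout.

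First let $X$ be a standard Brownian motion. Then $T-1$ is a Gaussian polynomial of degree two, so its $L^4$ and $L^2$ norms are comparable. The Paley--Zygmund inequality and the smallness of $\alpha$ give $E(T-1)^2\le4z^2n^{-1/2}$. The quadratic part of $T$ in $\varepsilon_1,\dots,\varepsilon_{n-1}$ has matrix
\[
H_{kl}=(e_k-e_{k+1})^\top A(e_l-e_{l+1}).
\]
Hence $2\|H\|_F^2\le\Var T\le4z^2n^{-1/2}$.

Next let $X$ be compound Poisson with jumps $\pm1$ and $\pm\sqrt2$, each at rate one. Fix the noise, and write $T(a)$ for the value of $T$ when the only jump has size $a$ and lies in cell $i$. Then
\[
\tfrac12\big[T(\sqrt2)+T(-\sqrt2)\big]-\tfrac12\big[T(1)+T(-1)\big]=A_{ii}.
\]
If $A_{ii}<3/4$, one of the four values has error above $1/8$, which exceeds $zn^{-1/4}$. So the proportion of such cells is at most $e^4\alpha$.

Let $m=\lfloor c_0\sqrt n\,z^{-2/3}\rfloor$, and consider the pairs $(i,j)$ with $i\le n/2$ and $i<j\le i+m$. We have
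\[
A_{ii}+A_{jj}-2A_{ij}=\sum_{i\le k,l<j}H_{kl}.
\]
By the Cauchy--Schwarz inequality, the mean square of this quantity over the pairs is at most $Cm^3\|H\|_F^2/n\le Cc_0^3$. If $c_0$ and $\alpha$ are small, it follows that $A_{ij}\ge1/2$ for at least half of the pairs.

Finally, let $x=2zn^{-1/4}$. Let $X$ be compound Poisson with jumps $\pm1$ at total rate one and $\pm x$ at total rate $x^{-2}$, the signs being equally likely. With probability at least $cm/(nx^2)\ge cz^{-8/3}$, all of the following hold:
\begin{itemize}
\item there is exactly one large jump, in a cell $i\le n/2$;
\item the next $m$ cells contain exactly one small jump, in a cell $j$ with $A_{ij}\ge1/2$;
\item $\td\in[1,3]$.
\end{itemize}
The four choices of signs for these two jumps are equally likely and give the same $\td$. The sum of the four values of $T-\td$, each multiplied by the product of the two signs, equals $8xA_{ij}\ge4x$. One of the four errors is therefore at least $x>zn^{-1/4}$ in modulus. Thus $\alpha\ge cz^{-8/3}$. \qed

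\end{document}
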